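# Benefits of Identical Copies in Co-stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some finite families of stabilizable linear systems admit no common linear time-invariant (LTI) stabilizer, whatever its memory. We ask whether this remains true when one controller drives several identical copies of the unknown system and may couple them. For fully observed discrete-time systems, it does not. Any $M\ge2$ stabilizable systems are co-stabilized by linear dynamic state feedback on $2\lfloor M/2\rfloor$ copies, and this number is optimal in the worst case in every dimension. In particular, two copies suffice for any three systems. For state-history feedback, the exact worst-case number is $2\lceil M/2\rceil$. With $n\ge2$ states and $m$ inputs, the least number of copies that suffices for almost every family is of order $\max\{1,\sqrt{M/(nm)}\}$. The upper bounds are constructive. The lower bounds hold for controllers of any memory and use a theorem of Cartan on zero-free holomorphic functions. We also show that copies do not help static feedback on scalar systems, and do not enlarge a stabilizable interval of scalar poles.

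## I. Introduction

Co-stabilization asks for one controller that stabilizes every member of a family of systems. Its failure is a source of the statistical hardness of learning to stabilize [2], [3]. Zeng, Ozay, and Sznaier [1] recently examined how it depends on the controller architecture. They show that memory makes several pairs co-stabilizable. They also show that two pairs resist every LTI controller: an unstable scalar system with unknown input sign, and an $\exp(n)$-hard pair based on [3]. With three or more plants, further obstructions of a complex-analytic kind appear [4], [5], and no test using finitely many rational operations decides the problem [6]. The known general remedies give up time invariance [7] or linearity [8].

These impossibility results all concern a controller attached to one plant. A controller may instead serve several units built to the same unknown specification. *Can it profit from coupling the units, and how many does it need?* To our knowledge, this question has not been studied.

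A simple observation suggests that coupling can help. Two copies of $b/(z-a)$ in series have transfer function $b^2/(z-a)^2$, which does not depend on the sign of $b$. We show that series connections remove the complex-analytic obstructions as well. Our contributions are as follows.

- We prove that any $M$ stabilizable systems are co-stabilizable with $k$ copies whenever $k$ is even and $k\ge M-1$. For scalar systems and odd $k\ge M-1$, we give a necessary and sufficient condition.
- We give a scalar family that needs both the parity and the bound $M-1$. This determines the worst-case number of copies exactly. We do the same for state-history feedback.
- For $n\ge2$ and even $k$, we prove that the number of generic systems that $k$ copies can co-stabilize is of order $nmk^2$.

The closest earlier results concern multivariable plants. For $M=2$, existence with two copies can be deduced from the parity interlacing property [9], [10], because duplication doubles pole multiplicities. See also [11] for negative gains. That argument does not extend to $M\ge3$. For one copy of generic plants with $m$ inputs and $n$ outputs, the sufficient conditions of [10], [12], [13] cover fewer than $n+m$ plants. Under state feedback, two copies already cover $(n-1)m+1$. Our constructions borrow interpolation by zero-free functions from [9]. Our lower bounds replace the Picard–Landau arguments used for three plants [4], [5] by Cartan's theorem [14].

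Section II defines the problem and Section III states the results. Section IV describes the controller, Section V works out an example, and Section VI concludes. The proofs are in the appendix.

## II. Problem Setup

A system is a pair $S=(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$. We consider $k$ fully observed copies of it,
$$x^{(j)}_{t+1}=Ax^{(j)}_t+Bu^{(j)}_t,\qquad j=1,\dots,k,\tag{1}$$
with arbitrary initial states. The stacked state $x_t\in\mathbb R^{kn}$ and input $u_t\in\mathbb R^{km}$ are connected by a real linear dynamic state feedback controller
$$z_{t+1}=Fz_t+Gx_t,\qquad u_t=Hz_t+Kx_t,\tag{2}$$
whose memory $p=\dim z_t$ is finite but unrestricted. The closed-loop matrix is
$$D_S=\begin{bmatrix}I_k\otimes A+(I_k\otimes B)K&(I_k\otimes B)H\\ G&F\end{bmatrix}.\tag{3}$$
*Static* feedback is the case $p=0$. *State-history* feedback is a finite sum $u_t=\sum_{j\ge0}K_jx_{t-j}$, realized with nilpotent $F$.

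**Definition 1 ($k$-co-stabilizability).** A family $\mathcal S$ is *$k$-co-stabilizable* if one controller (2) gives spectral radius $\rho(D_S)<1$ for every $S\in\mathcal S$.

For $k=1$, this is the notion studied in [1].

**Remark 1.** The controller exploits the fact that the copies agree. If each copy could be a different member of $\mathcal S$, nothing would be gained: fixing copies $2,\dots,k$ and absorbing them into the controller would give a one-copy solution. Sufficiently small mismatches are harmless, since stability is an open condition.

We write $w$ both for the unit delay and for a complex variable, and $\mathbb D$ for the open unit disc. The polynomial $\chi_S(w)=\det(I-wD_S)$ satisfies $\chi_S(0)=1$. The loop is stable exactly when $\chi_S$ has no zero in $\overline{\mathbb D}$. We abbreviate $\chi_{S_i}$ to $\chi_i$.

## III. One Copy vs. Several Copies

**Table I. Least number of copies**

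| Family | Copies | Result |
|---|---|---|
| $M\ge2$ stabilizable systems, worst case | $2\lfloor M/2\rfloor$ | Cor. 1 |
| The same, with state-history feedback | $2\lceil M/2\rceil$ | Cor. 1 |
| Scalar pole in a closed interval of length $\ge4$ | no number suffices | Prop. 1 |
| The two impossible pairs of [1] | $2$ | Prop. 2 |
| Almost every family of $M$ systems, $n\ge2$ | $\Theta(\max\{1,\sqrt{M/(nm)}\})$ | Thm. 4 |

Our first result assumes only that each system is stabilizable, which is clearly necessary.

**Theorem 1.** *Let $S_1,\dots,S_M$ be stabilizable and let $k\ge2$ be even. If $k\ge M-1$, the family is $k$-co-stabilizable. If $k\ge M$, it is $k$-co-stabilizable by state-history feedback.*

### A. Scalar Systems

Consider $S_i=(a_i,b_i)\in\mathbb R^2$. With an odd number of copies, a sign obstruction survives.

**Theorem 2.** *Let $k\ge M-1$ be odd. A family of $M$ scalar systems is $k$-co-stabilizable if and only if its convex hull contains no point $(a,0)$ with $|a|\ge1$. This condition is necessary for every odd $k$.*

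The case $k=1$, $M=2$ recovers the statements about dynamic feedback in Theorems 1 and 2 of [1]. We next show that neither hypothesis on $k$ in Theorem 1 can be weakened.

**Theorem 3.** *Fix $|a|>1$ and $M\ge2$. For all sufficiently large $\beta>0$, the family*
$$x_{t+1}=ax_t+(-\beta)^iu_t,\qquad i=1,\dots,M,\tag{4}$$
*is $k$-co-stabilizable if and only if $k$ is even and $k\ge M-1$. It is $k$-co-stabilizable by state-history feedback if and only if $k$ is even and $k\ge M$.*

The alternating signs serve only to exclude odd $k$. With gains $\beta^i$, the same proof and Theorem 2 show that the family needs exactly $M-1$ copies, although each pair in it needs only one.

**Corollary 1.** *Let $n,m\ge1$ and $M\ge2$. Over all families of $M$ stabilizable systems, the largest number of copies required is $2\lfloor M/2\rfloor$. For state-history feedback, it is $2\lceil M/2\rceil$.*

Theorem 1 can fail without memory, and it can fail for infinite families.

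**Proposition 1.** *For every $k\ge1$:*

1. *A family of scalar systems that is $k$-co-stabilizable by static feedback is $1$-co-stabilizable by static feedback.*
2. *For $b\ne0$ and a compact interval $E$, the family $\{(a,b):a\in E\}$ is $k$-co-stabilizable if and only if $E$ has length less than $4$.*

For one copy, interval bounds of this kind are classical [16].

### B. $\exp(n)$-Hard Systems

Let $e_j$ denote the standard basis vectors. For $n\ge2$, $r>1$, and $0<v<1$, consider
$$A_\pm=re_1e_1^\top\pm ve_1e_2^\top+v\sum_{j=2}^{n-1}e_je_{j+1}^\top,\qquad B=ve_n.\tag{5}$$
This pair is not $1$-co-stabilizable [1, Thm. 4]. Two copies admit a closed-form deadbeat controller.

**Proposition 2.** *The controller*
$$u^{(2)}_t=e_1^\top x^{(1)}_t,\qquad \sum_{j=0}^{2n-1}(j+1)r^ju^{(1)}_{t-j}=-\Big(\frac rv\Big)^{2n}e_1^\top\Big((2n+1)x^{(2)}_t-2nr\,x^{(2)}_{t-1}\Big)$$
*has a realization for which both closed-loop matrices of (5) are nilpotent. With $n=1$ and $(r,v)=(a,b)$, the same holds for any scalar pair $(a,\pm b)$ with $b\ne0$.*

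Thus two copies of this pair can be stabilized without any data on the unknown sign. The gains are exponentially large in $n$.

### C. Generic Systems

Identify a family of $M$ systems with a point of $\mathbb R^{Mn(n+m)}$. Once there are two states, the number of generic systems that can be handled grows quadratically in $k$.

**Theorem 4.**

1. *Let $n\ge2$, let $k\ge2$ be even, and let $M\le (n-1)mk^2/4+1$. Every family outside a proper algebraic subset is $k$-co-stabilizable.*
2. *Let $n,m,k\ge1$ and $M\ge nm(k^2+1)+2$. There is a nonempty open set of families that cannot be co-stabilized with $k$ or fewer copies.*

Let $k^*$ be the least $k$ such that almost every family of $M\ge2$ systems can be co-stabilized with at most $k$ copies. For $n\ge2$, Theorem 4 gives
$$\sqrt{\frac{M-1}{2nm}}\ \le\ k^*\ \le\ 2\left\lceil\sqrt{\frac{M-1}{(n-1)m}}\,\right\rceil .$$

## IV. Co-stabilization by a Ring of Copies

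The controller behind Theorem 1 connects the copies in series and closes one loop around them. Given $K_0\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, $h\in\mathbb R^n$, and real polynomials $c_0,\dots,c_k$ with $c_0(0)\ne0$, set
$$\begin{aligned}
&u^{(1)}_t=K_0x^{(1)}_t+g\sigma_t,\qquad u^{(j)}_t=K_0x^{(j)}_t+gh^\top x^{(j-1)}_t\quad(j\ge2),\\
&c_0(w)\sigma_t+\sum_{j=1}^kc_j(w)\,h^\top x^{(j)}_t=0 .
\end{aligned}\tag{6}$$
For $A_i'=A_i+B_iK_0$, define
$$d_i(w)=\det(I-wA_i'),\qquad q_i(w)=w\,h^\top\operatorname{adj}(I-wA_i')B_ig .$$
Each copy multiplies the signal passing through it by $q_i/d_i$. Lemma 1 in the appendix therefore gives
$$c_0(0)\,\chi_i=\sum_{j=0}^kc_j\,q_i^{\,j}d_i^{\,k-j}.\tag{7}$$

The closed-loop polynomials thus depend linearly on $k+1$ free polynomials, through a Vandermonde matrix. When $k+1\ge M$, they are tied to one another only by finitely many interpolation conditions. The design has three steps.

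1. Choose $(K_0,g,h)$ generically, so that each pair $d_i,q_i$ has no common zero in $\overline{\mathbb D}$.
2. Meet the interpolation conditions by exponentials of polynomials, which have no zeros.
3. Approximate these by polynomials that meet the same conditions, and solve (7) for the $c_j$.

No nonconvex search is involved.

**Remark 2.** With $K_0=0$, the ring uses one input and one output of each copy. The proof therefore also applies to output feedback of strictly proper single-input single-output plants. In particular, any three such plants can be simultaneously stabilized with two copies.

## V. Example

This example has no sign obstruction. Take $b=1$ and $a\in\{-R,0,R\}$, where $R\ge5$ is an integer, and index the closed-loop polynomials by $a$. Every pair is $1$-co-stabilizable by Theorem 2.

**One copy.** Here $\chi_a$ is affine in $a$, so $\chi_R+\chi_{-R}=2\chi_0$. If all three loops were stable, then $f=-\chi_R/\chi_{-R}$ would be holomorphic and omit $0$ and $1$ in $\mathbb D$, with $f(0)=-1$ and $f'(0)=2R$. For any such function, the sharp Landau theorem [17] gives $|f'(0)|\le\Gamma(1/4)^4/(2\pi^2)<8.8$. Hence no controller exists.

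**Two copies.** Prescribe
$$\chi_{\pm R}=(1\mp w/2)^{4R},\qquad \chi_0=(1+w^2/2)^{2R^2-R}.$$
Solving (7) with $d=1-aw$ and $q=w$ gives
$$c_0=\frac{\chi_R+\chi_{-R}-2\chi_0}{2R^2w^2},\qquad c_1=\frac{\chi_{-R}-\chi_R-4Rwc_0}{2Rw^2},\qquad c_2=\frac{\chi_0-c_0-wc_1}{w^2}.$$
We have $\chi_{\pm R}=1\mp2Rw+(2R^2-R/2)w^2+\cdots$ and $\chi_0=1+(R^2-R/2)w^2+\cdots$. Hence $c_0$ is an even polynomial with $c_0(0)=1$, $c_1$ is an odd polynomial, and $c_2$ is a polynomial. The ring (6) with $K_0=0$ and $g=h=1$ stabilizes all three systems, with spectral radius at most $1/\sqrt2$.

## VI. Conclusion and Future Work

Coupling identical copies removes every obstruction to LTI co-stabilization of a finite family of stabilizable systems. We determined the required number of copies exactly in the worst case, and up to a constant factor for generic families with $n\ge2$.

We did not bound the memory, the transients, or the tolerated mismatch between copies, and the threshold for $\beta$ in Theorem 3 is not explicit. It would also be useful to extend Theorem 2 beyond scalar systems and to identify the infinite families for which finitely many copies suffice.

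## Appendix

### A. Preliminary Results

Let $C(w)=K+wH(I-wF)^{-1}G$. A Schur complement in (3) gives
$$\chi_S(w)=\det(I-wF)\,\Psi(w,S,C(w)),\tag{8}$$
where $\Psi(w,S,C)=\det\big(I_k\otimes(I-wA)-w(I_k\otimes B)C\big)$. For scalar systems, we also have
$$\chi_{(a,b)}(w)=\Phi(w;1-aw,bw),\qquad \Phi(w;d,q)=\det\begin{bmatrix}dI_k-qK&-qH\\-wG&I-wF\end{bmatrix}.\tag{9}$$
The first $k$ rows are linear in $(d,q)$, so $\Phi$ is homogeneous of degree $k$ in $(d,q)$.

**Lemma 1.** *Suppose that each $u^{(j)}_t$ is a constant vector times a scalar signal $\sigma_t$, plus a fixed finite linear combination of present and past states of copies $1,\dots,j-1$. Let $y_t$ be a fixed finite scalar combination of present and past states of all copies. Let $\tau_S(w)$ be the transfer function from $\sigma$ to $y$. Close the loop by $c_0(w)\sigma_t+y_t=0$, where $c_0\in\mathbb R[w]$ and $c_0(0)\ne0$. This controller has a realization (2), independent of $S$, for which*
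$$c_0(0)\chi_S=\det(I-wA)^k\,(c_0+\tau_S).$$

*Proof.* Let the controller store the past values that it uses. Order the total state $\xi$ as follows: the past of $\sigma$, then $x^{(1)}$, the past of $x^{(1)}$, $x^{(2)}$, and so on. With $\sigma$ free, $\xi_{t+1}=D^0\xi_t+b^0\sigma_t$. The matrix $D^0$ is block triangular, with $k$ diagonal blocks equal to $A$ and the others nilpotent. Thus $\det(I-wD^0)=\det(I-wA)^k$.

The loop equation reads $\sigma_t=\kappa^\top\xi_t$, where $c_0(0)\kappa^\top\xi_t=(c_0(0)-c_0(w))\sigma_t-y_t$. The rank-one determinant formula gives
$$\chi_S=\det(I-wD^0)\big(1-w\kappa^\top(I-wD^0)^{-1}b^0\big),$$
and the last factor equals $(c_0+\tau_S)/c_0(0)$. ∎

**Lemma 2.** *Let $T\in\mathbb R[w]^{M\times N}$ have rank $M$ over $\mathbb R(w)$. Suppose that*

*(i) no row of $T$ vanishes at a point of $\overline{\mathbb D}$;*

*(ii) for each $w\in[-1,1]$, some $c\in\mathbb R^N$ makes all entries of $T(w)c$ positive.*

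*Then there is $c\in\mathbb R[w]^N$ such that no entry of $Tc$ has a zero in $\overline{\mathbb D}$.*

*Proof.* Let $\delta$ be a nonzero $M\times M$ minor of $T$. Cramer's rule gives a real polynomial matrix $T^\#$ with $TT^\#=\delta I$. Factor $\delta=\delta_1\delta_2$ over $\mathbb R$, with the zeros of $\delta_1$ in $\overline{\mathbb D}$ and those of $\delta_2$ outside.

At each zero $\zeta$ of $\delta_1$, choose a vector $c_\zeta$ for which $T(\zeta)c_\zeta$ has no zero entry. This is possible by (i). At real zeros, use the vectors from (ii), and at conjugate zeros, use conjugate vectors. Lagrange interpolation gives $c^0\in\mathbb R[w]^N$ with these values. Put $\phi=Tc^0$.

Each $\phi_i$ has local logarithms at the zeros of $\delta_1$. They can be chosen symmetric under conjugation, because $\phi_i>0$ at the real zeros. Hermite interpolation gives $\psi_i\in\mathbb R[w]$ that matches them to the multiplicities of $\delta_1$. Then
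$$\eta_i=(e^{\psi_i}-\phi_i)/\delta_1$$
is entire, with real Taylor coefficients. For a sufficiently long Taylor polynomial $\tilde\eta_i$ of $\eta_i$, the polynomial $\phi_i+\delta_1\tilde\eta_i$ is uniformly close to $e^{\psi_i}$ on $\overline{\mathbb D}$, and so has no zero there. Finally, $c=\delta_2c^0+T^\#\tilde\eta$ gives $Tc=\delta_2(\phi+\delta_1\tilde\eta)$. ∎

The lower bounds use two classical theorems. Consider a sequence of finite tuples $(f_j)_{j\in I}$ of zero-free holomorphic functions on a domain $\Omega$. A set $J\subseteq I$ is a *C-class with leader* $s\in J$ if, along the sequence, the ratios $f_j/f_s$ for $j\in J$ are locally uniformly bounded and $\sum_{j\in J}f_j/f_s\to0$ locally uniformly.

**Lemma 3 (Cartan [14]; see [15]).** *Let $\Omega\subset\mathbb C$ be a bounded domain, and suppose that every tuple satisfies $\sum_{j\in I}f_j=0$. Along a subsequence, either $I$ is a C-class or $I$ contains two disjoint C-classes.*

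The statement is trivial for $|I|=2$, and Cartan proved it for $\Omega=\mathbb D$. It passes to $\Omega$ through the universal covering $\mathbb D\to\Omega$, since every compact subset of $\Omega$ lies in the image of a compact subset of $\mathbb D$. We do not use Cartan's stronger conjecture, which is false [15].

**Lemma 4 (Borel; see [18, Thm. 1.51]).** *Suppose that a nonempty finite sum $\sum_j\pi_jE_j$ vanishes identically, where the $\pi_j$ are nonzero polynomials and the $E_j$ are zero-free entire functions. Then $E_i/E_j$ is constant for some $i\ne j$.*

### B. Proof of Theorem 1

**Step 1: reduction to one channel.** Let $\mathcal R_i$ be the controllable subspace of $S_i$, of dimension $r_i$. For every $K_0$, it is invariant under $A_i'=A_i+B_iK_0$. The induced map on $\mathbb R^n/\mathcal R_i$ does not depend on $K_0$, and it is stable because $S_i$ is stabilizable.

Suppose that $r_i>0$. By Heymann's lemma [19], some $(K_0,g)$ makes $B_ig$ a cyclic vector of $A_i'|_{\mathcal R_i}$. Some $h$ then makes this restriction observable. Hence the Hankel determinant
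$$\det\big[h^\top(A_i')^{j+l}B_ig\big]_{j,l=0}^{r_i-1}$$
is a nonzero polynomial in $(K_0,g,h)$. Choose $(K_0,g,h)$ so that none of these finitely many polynomials vanishes.

Each restricted realization is then minimal. Any common zero of $d_i$ and $q_i$ is therefore the reciprocal of an eigenvalue of the quotient map, and lies outside $\overline{\mathbb D}$. The same holds when $r_i=0$.

**Step 2: interpolation.** If $q_i/d_i=q_j/d_j$, then $(d_i,q_i)=\varrho\,(d_j,q_j)$ for a rational function $\varrho$. By Step 1, $\varrho$ has no zero or pole in $\overline{\mathbb D}$. Equation (7) gives $\chi_i=\varrho^k\chi_j$, so one of the two systems may be discarded. We may thus assume that the ratios $q_i/d_i$ are distinct.

Let $T$ have rows $(d_i^k,\ q_id_i^{k-1},\dots,q_i^k)$. It is a row-scaled Vandermonde matrix with at most $k+1$ rows, so it has full row rank. Condition (i) of Lemma 2 holds by Step 1. Condition (ii) holds with the coefficients of the form $(d^2+q^2)^{k/2}$.

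Take $c=(c_0,\dots,c_k)$ from Lemma 2. Every row of $T(0)$ is $(1,0,\dots,0)$, so $c_0(0)\ne0$. By (7), the ring (6) stabilizes every member of the family.

**Step 3: state-history feedback.** If $k\ge M$, apply the result just proved to the family enlarged by the stabilizable system $(0,0)$. Stability of $D_{(0,0)}$ forces $\rho(F)<1$, so $C(w)$ is holomorphic near $\overline{\mathbb D}$. By (8), each $\Psi(w,S_i,C(w))$ is zero-free on $\overline{\mathbb D}$. This remains true when $C$ is replaced by a sufficiently long Taylor polynomial. That polynomial defines a state-history controller, which co-stabilizes the family by (8). ∎

### C. Proof of Theorem 2

Write $y_S(w)=(1-aw,bw)$ for $S=(a,b)$. This vector is affine in $S$, and it vanishes exactly when $b=0$ and $aw=1$.

**Necessity.** Suppose that the hull contains a forbidden point. The hull meets the line $b=0$ in a segment, and one endpoint $(a,0)$ of this segment has $|a|\ge1$. The endpoint lies on the boundary of the hull, so it equals $\theta S_i+(1-\theta)S_j$ for some $i,j$ and $\theta\in[0,1]$. At $w=1/a$, we get $\theta y_{S_i}=-(1-\theta)y_{S_j}$. Since $k$ is odd, (9) gives
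$$\theta^k\chi_i(1/a)+(1-\theta)^k\chi_j(1/a)=0 .$$
A stable loop has $\chi>0$ on $[-1,1]$, so the two loops cannot both be stable.

**Sufficiency.** The condition implies that each system is stabilizable. Take $K_0=0$ and $g=h=1$. Then $(d_i,q_i)=y_{S_i}$, which does not vanish in $\overline{\mathbb D}$.

For $w\in[-1,1]$, the convex hull of the vectors $y_{S_i}(w)$ does not contain $0$. Some real linear form is therefore positive on all of them, and so is its $k$th power. Step 2 of the preceding proof applies with this form in place of $(d^2+q^2)^{k/2}$. ∎

### D. Proof of Theorem 3 and Corollary 1

Theorem 1 gives sufficiency, and Theorem 2 excludes odd $k$. Suppose that controllers exist along a sequence $\beta\to\infty$, either with $k\le M-2$, or with $k\le M-1$ and state-history feedback. After passing to a subsequence, $k$ and the case are fixed.

**Step 1: a vanishing sum.** In the first case, put $t_j=(-\beta)^{j+1}$ for $0\le j\le k+1$. In the second, put $t_0=0$ and $t_j=(-\beta)^j$ for $1\le j\le k+1$. Define
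$$\lambda_j=\prod_{l\ne j}(t_j-t_l)^{-1},\qquad f_j=\lambda_j\,\chi_{(a,t_j)}.$$
By (9), $\chi_{(a,t)}(w)$ has degree at most $k$ in $t$. Its divided difference of order $k+1$ vanishes, which means that $\sum_{j=0}^{k+1}f_j=0$.

Each nonzero $t_j$ is a gain of the family, so the corresponding $f_j$ is zero-free on $\mathbb D$. In the second case $F$ is nilpotent, so $f_0=\lambda_0(1-aw)^k$. In both cases, Lemma 3 applies on $\Omega=\mathbb D\setminus\{1/a\}$. We pass to the subsequence that it provides.

**Step 2: behavior at $w=0$.** We have $f_j(0)=\lambda_j$ and $|\lambda_j|\sim|t_j|^{-j}\prod_{l>j}|t_l|^{-1}$, where the first factor is $1$ for $j=0$. Hence
$$|\lambda_{j+1}/\lambda_j|\sim\beta^{-j},\qquad 0\le j\le k.\tag{10}$$

Let $J$ be a C-class with leader $s$ and least element $j_0$. If $J$ does not contain both $0$ and $1$, then (10) gives $\lambda_j/\lambda_{j_0}\to0$ for every other $j\in J$. Then $|\sum_{j\in J}\lambda_j/\lambda_s|\ge1-o(1)$, contrary to the definition of a C-class. So every C-class contains $\{0,1\}$, and no two are disjoint. By Lemma 3, the full index set is a C-class. Boundedness of the ratios at $w=0$ forces its leader $s$ to be $0$ or $1$.

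For $j\ge2$, the functions $f_j/f_s$ are zero-free, locally bounded, and tend to $0$ at the origin. By the theorems of Montel and Hurwitz, they tend to $0$ locally uniformly on $\Omega$. Consequently $(f_0+f_1)/f_s\to0$, so $|f_1/f_s|\to1$. It follows that $f_2/f_1\to0$ locally uniformly on $\Omega$.

**Step 3: behavior at $w=1/a$.** The ratio $f_2/f_1$ is holomorphic on all of $\mathbb D$. The maximum principle on a small disc about $1/a$ gives $(f_2/f_1)(1/a)\to0$. However, (9) gives $\chi_{(a,t)}(1/a)=t^k\,\Phi(1/a;0,1/a)$. Thus
$$|(f_2/f_1)(1/a)|=|\lambda_2/\lambda_1|\,\beta^k\sim\beta^{k-1}\ge1 .$$
This contradiction proves Theorem 3.

For Corollary 1, the upper bounds follow from Theorem 1. For the lower bounds, embed (4) by setting $A_i=ae_1e_1^\top\in\mathbb R^{n\times n}$ and $B_i=(-\beta)^ie_1e_1^\top\in\mathbb R^{n\times m}$. These systems are stabilizable. The rows of (3) that belong to the added states are zero. Deleting them and the matching columns preserves the nonzero eigenvalues, and leaves a closed loop for (4) with the same $F$. The lower bounds just proved apply to it. ∎

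### E. Proof of Proposition 1

For part 1, $a+b\operatorname{tr}(K)/k$ is the mean of the eigenvalues of $aI_k+bK$. If these lie in $\mathbb D$, so does their mean. Hence the scalar gain $\operatorname{tr}(K)/k$ co-stabilizes the family.

For part 2, let $L$ be the length of $E$. Suppose that a controller exists. By compactness, $\bar\rho=\max_{a\in E}\rho(D_{(a,b)})<1$. Since $D_{(a,b)}=D_{(0,b)}+a\operatorname{diag}(I_k,0)$, the function $k^{-1}\operatorname{tr}D_{(a,b)}^{\,j}$ is a monic polynomial of degree $j$ in $a$. Chebyshev's bound for monic polynomials gives
$$2(L/4)^j\le(1+p/k)\,\bar\rho^{\,j}\qquad\text{for all }j\ge1 .$$
Therefore $L\le4\bar\rho<4$.

Conversely, let $L<4$, let $a_0$ be the midpoint of $E$, and choose $\theta\in(0,1)$ with $L/2<1+\theta$. As in [1, Prop. 1], use one step of history: apply $bu_t=-a_0x_t-\theta x_{t-1}$ to each copy. The characteristic polynomial $z^2-(a-a_0)z+\theta$ is stable for every $a\in E$ by the Jury test. ∎

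### F. Proof of Proposition 2

The controller is (6) with $k=2$, $K_0=0$, $g=1$, $h=e_1$, $c_1=0$, and
$$c_0=\sum_{j=0}^{2n-1}(j+1)(rw)^j,\qquad c_2=(r/v)^{2n}(2n+1-2nrw).$$
For the two systems, $d=1-rw$ and $q=\pm(vw)^n$. Direct multiplication gives
$$c_0d^2=1-(2n+1)(rw)^{2n}+2n(rw)^{2n+1}=1-c_2q^2 .$$
By (7), $\chi\equiv1$ for both signs, so both closed-loop matrices are nilpotent. ∎

### G. Proof of Theorem 4

**Part 1.** We use two chains of $s=k/2$ copies and let every copy of the first chain feed every copy of the second. The layout is modeled on algebraic branching programs [20]. Set
$$\begin{aligned}
&u^{(1)}=e_1\sigma,\qquad u^{(l)}=e_1e_1^\top x^{(l-1)}\quad(2\le l\le s),\\
&u^{(s+j)}=e_me_n^\top x^{(s+j-1)}+\sum_{l=1}^s\Lambda_{lj}(w)x^{(l)}\quad(1\le j\le s),\qquad y=e_n^\top x^{(k)},
\end{aligned}$$
where the first term of $u^{(s+j)}$ is omitted for $j=1$. The $\Lambda_{lj}$ are real $m\times n$ polynomial matrices with zero last column. Let $P=w(I-wA)^{-1}B$. The transfer function from $\sigma$ to $y$ is
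$$\tau_S=\sum_{l,j=1}^sP_{11}^{\,l-1}P_{nm}^{\,s-j}\;e_n^\top P\Lambda_{lj}Pe_1 .$$
Thus $c_0+\tau_S$ is an arbitrary $\mathbb R[w]$-linear combination of $1$ and the monomials
$$\big(P_{11}^{\,l}P_{\mu1}\big)\big(P_{nm}^{\,j}P_{n\nu}\big),\qquad 0\le l,j<s,\quad 1\le\mu\le n-1,\quad 1\le\nu\le m .$$
The two factors involve disjoint sets of entries of $P$, and each factor determines its indices. Including $1$, there are therefore $N=(n-1)ms^2+1\ge M$ distinct monomials, all of degree at most $k$.

Let $d_i=\det(I-wA_i)$. Let row $i$ of $T$ consist of these monomials, evaluated for $S_i$ and multiplied by $d_i^k$. Its entries are polynomials. Lemma 1 gives $c_0(0)\chi_i=(Tc)_i$, where $c$ lists $c_0$ and the free entries of the $\Lambda_{lj}$. Impose three conditions on the family.

- (a) The triples $(A_i,B_ie_1,e_1^\top)$ and $(A_i,B_ie_m,e_n^\top)$ are minimal.
- (b) No two of the $A_i$ share an eigenvalue.
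- (c) The matrix $T(1)$ has rank $M$.

Each condition fails only on a proper algebraic subset. For (a) and (b), use Hankel determinants and resultants. For (c), take all $A_i=0$. Row $i$ of $T(1)$ then evaluates $N$ distinct monomials at $B_i$. Distinct monomials are linearly independent functions, so some choice of $B_1,\dots,B_M$ gives rank $M$.

We now check the hypotheses of Lemma 2. The rank condition follows from (c). Row $i$ contains $d_i^k$ and $(d_iP_{11})^s(d_iP_{nm})^s$, which have no common zero by (a). This gives (i).

For (ii), fix $w\in[-1,1]$. By (b), at most one $d_i(w)$ vanishes. If one does, choose the coefficient of $P_{11}^sP_{nm}^s$ so that the corresponding entry of $T(w)c$ is positive. In all other rows, $d_i(w)^k>0$ because $k$ is even. A sufficiently large coefficient of the monomial $1$ makes those entries positive too.

Lemma 2 now provides $c$. Every row of $T(0)$ is $(1,0,\dots,0)$, so $c_0(0)\ne0$. The resulting controller co-stabilizes the family.

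**Part 2.** Suppose, to the contrary, that the families co-stabilizable with at most $k$ copies are dense.

*Step 1: rescaling.* Fix a family $\mathcal S$ whose entries are algebraically independent over $\mathbb Q$. For each integer $\ell\ge1$, choose $\mathcal S^\ell$ within distance $1/\ell$ of $\mathcal S$ such that $\ell\mathcal S^\ell$ is co-stabilizable with at most $k$ copies. Along a subsequence, the number of copies is constant. We call it $k$ again, which preserves the hypothesis on $M$.

Replacing $(F,G)$ by $(F/\ell,G/\ell)$ gives a controller for $\mathcal S^\ell$ whose closed-loop matrices are the previous ones divided by $\ell$. Its polynomials $\chi_1,\dots,\chi_M$ are thus zero-free on $|w|\le\ell$. We suppress their dependence on $\ell$.

*Step 2: a universal relation.* Let $I$ be any set of $k^2nm+2$ indices. Regard $w$, the entries of the $S_i$, and the $k^2nm$ entries of $C$ as indeterminates. Divide the polynomials $\Psi(w,S_i,C)$, $i\in I$, by one of them. The other $k^2nm+1$ ratios are algebraically dependent over $\mathbb Q(w,(S_i)_{i\in I})$, since they lie in an extension of transcendence degree $k^2nm$.

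Homogenizing this dependence, clearing denominators, and using (8), we obtain
$$\sum_\alpha\pi_\alpha\big(w,(S_i)_{i\in I}\big)\,\chi^\alpha=0,\qquad \chi^\alpha=\prod_{i\in I}\chi_i^{\alpha_i}.\tag{11}$$
This identity holds for all systems and all controllers. The finitely many multi-indices $\alpha$ have the same total degree, and the $\pi_\alpha$ are nonzero integer polynomials. By algebraic independence, each $\pi_\alpha(\cdot,\mathcal S)$ is a nonzero polynomial in $w$.

*Step 3: a monomial tends to $1$.* Let $R$ be an integer larger than the moduli of all zeros of the $\pi_\alpha(\cdot,\mathcal S)$. For large $\ell$, all terms of (11) for $\mathcal S^\ell$ are zero-free on the annulus $R<|w|<R+1$. Along a subsequence, Lemma 3 gives a C-class $J$ with leader $\alpha^0$. The functions $\chi^{\alpha-\alpha^0}$, $\alpha\in J$, are then bounded on $|w|=R+\tfrac12$, uniformly in $\ell$. By the maximum principle, they are bounded inside this circle as well.

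Repeat this for $R+1,R+2,\dots$ with nested subsequences, and take the diagonal sequence. Some pair $(J,\alpha^0)$ occurs for infinitely many radii. For this pair, Montel's theorem gives a further subsequence along which each $\chi^{\alpha-\alpha^0}$, $\alpha\in J$, converges locally uniformly to an entire function $E_\alpha$. Since $E_\alpha(0)=1$, Hurwitz's theorem shows that $E_\alpha$ is zero-free. The C-class property gives
$$\sum_{\alpha\in J}\pi_\alpha(\cdot,\mathcal S)E_\alpha=0$$
on an annulus, and hence on $\mathbb C$.

By Lemma 4 and the values at $0$, we have $E_\alpha=E_{\alpha'}$ for some $\alpha\ne\alpha'$. The integer vector $\gamma=\alpha-\alpha'$ is nonzero and supported in $I$. It satisfies $\sum_i\gamma_i=0$ and $\chi^\gamma\to1$ locally uniformly. Differentiating at $0$, where $\chi_i'(0)=-\operatorname{tr}D_{S_i^\ell}$, gives
$$\sum_i\gamma_i\operatorname{tr}D_{S_i^\ell}\to0 .\tag{12}$$

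*Step 4: too many trace relations.* Apply Steps 2 and 3 a total of $nm+1$ times, along nested subsequences. After each application, remove one index in the support of $\gamma$ from all later choices of $I$. This is possible because $M-nm\ge k^2nm+2$. The resulting vectors are linearly independent, since each is nonzero at an index where all later ones vanish. Let $\Gamma$ be the integer matrix with these rows.

Let $\bar K^\ell\in\mathbb R^{m\times n}$ be the sum of the $k$ diagonal blocks of the gain $K$ of the $\ell$th controller. By (3),
$$\operatorname{tr}D_{S_i^\ell}=k\operatorname{tr}A_i^\ell+\operatorname{tr}(B_i^\ell\bar K^\ell)+\operatorname{tr}F .$$
The last term cancels in (12), because $\sum_i\gamma_i=0$. Let $Z^\ell$ be the $M\times(nm+1)$ matrix whose $i$th row lists $\operatorname{tr}A_i^\ell$ and the entries of $B_i^\ell$. The relations (12) say that
$$\Gamma Z^\ell\xi^\ell\to0,$$
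where $\xi^\ell$ lists $k$ and the entries of $(\bar K^\ell)^\top$.

Now $Z^\ell\to Z$, whose entries are algebraically independent over $\mathbb Q$. Since $\Gamma$ has full row rank, $\det(\Gamma Z)$ is a nonzero integer polynomial in those entries. Thus $\Gamma Z$ is invertible, and $\xi^\ell\to0$. This is impossible, because the first entry of $\xi^\ell$ is $k$. ∎
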